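# Learning Influence Adoption by Pairing Nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the problem of predicting which nodes of a heterogeneous network have adopted a spreading influence. Conitzer, Panigrahi, and Zhang (2022) bounded its sample complexity using the width of the network and the VC dimensions of two hypothesis classes. We give a simpler proof, in which a greedy pairing of nodes replaces their lemmas on width and on unions of hypothesis classes. It yields their VC dimension and sample bounds in full, for both symptomatic and asymptomatic spread. Their main theorem also claims polynomial running time. We prove this claim under an additional condition, and show that in full generality it is false in their oracle model.

## 1 Introduction

When a disease passes through a community, testing one person reveals something about others. If a student is infected, then so is any susceptible classmate whom she exposed. A few tests may therefore be enough to predict the state of most of the community, even when we know neither where the outbreak began nor who is susceptible.

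Conitzer, Panigrahi, and Zhang (2022), henceforth CPZ, made this precise. Consider a network with $n$ nodes and maximum width $\rho$. Suppose the initially exposed nodes and the susceptible nodes come from classes of VC dimensions $d_g$ and $d_s$. The main theorem of CPZ (their Theorem 7) says that the possible adoption patterns have VC dimension

$$O\big(d_s\log n+\min(\rho,\,d_g\log n)\big),$$

and can be learned from correspondingly few samples.

The difficult part is the dependence on $\rho$. CPZ first convert width into VC dimension, using a lemma from their earlier work. They then prove a general lemma on unions of $k$ classes of dimension $d$. This requires applying the Sauer–Shelah lemma to each class, inverting the inequality $2^D\le k(2eD/d)^d$, and treating two regimes of the parameters. It is natural to ask:

*Can the bound be read directly from the definition of width?*

### 1.1 Our Contributions

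**A direct proof.** Fix the susceptible nodes. Any $\rho+1$ nodes then include a pair that cannot be labeled $(1,0)$. So all but at most $\rho$ nodes of any set can be paired off, with each pair ruling out a quarter of the labelings. A union bound over the susceptible sets completes the proof. We need neither the width lemma nor the union lemma, and the only inequality to solve is linear.

**A sharper bound.** The argument gives VC dimension at most $\rho+5d_s\log_2(n+1)$. For $d_s=0$ this is the exact value $\rho$ of the homogeneous model. No general lemma on unions can give the coefficient 1. Indeed, on $2d+1$ points, the sets of size at most $d$ and the sets of size at least $d+1$ form two classes of dimension $d$ whose union has dimension $2d+1$.

**Running time.** CPZ also state that their sample bound is attained in polynomial time whenever $d_s$ is constant. We prove this when $\rho\le d_g\log n$, when $d_g$ is constant, and when the generator class is given as an explicit list. With only oracle access to an arbitrary generator class, the statement is false (Theorem 8). This is the only part of their theorem that we do not recover. The counterexample is separate from the proof of the upper bounds.

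### 1.2 Further Related Work

**Influence adoption.** Conitzer, Panigrahi, and Zhang (2020) introduced the homogeneous problem and identified the role of width. Shinoda, Sakurai, and Oyama (2022) studied a version with multi-valued opinions. The only earlier proof of the heterogeneous bound that we know is that of CPZ. We keep three of its ingredients: fixing the susceptible set, counting pairs of concepts to obtain the $d_g$ term, and listing a class by extending prefixes. Sabato and Tishby (2012) use a similar count in multiple-instance learning.

**Matchings in partial orders.** Our pairing uses the folklore fact that a maximal matching leaves an independent set uncovered. Matchings of comparable pairs are also a standard tool in monotonicity testing (Fischer et al. 2002).

**Learning with oracles.** Our first learner runs the classical closure algorithm (see Helmbold, Sloan, and Warmuth 1990) once per susceptible set, as do the opening steps of the CPZ algorithm. Our counterexample hides a planted hypothesis behind others that answer oracle queries at least as well. This strategy appears in other settings in Dughmi and Pour (2026) and Okoroafor (2026).

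## 2 Preliminaries

### 2.1 Tools from Learning Theory

Logarithms are in base 2. We identify a binary function with the set on which it equals 1.

**Definition 1** (VC Dimension)**.** The *traces* of a family $\mathcal F$ on a set $A$ are the sets $F\cap A$ with $F\in\mathcal F$. The family *shatters* $A$ if every subset of $A$ is a trace. Its VC dimension $d(\mathcal F)$ is the largest size of a shattered set.

The following standard theorem is the only result we use without proof. As in CPZ, it converts a dimension bound into a sample bound.

**Theorem 2** (Blumer et al. 1989)**.** *There is an absolute constant $C$ with the following property. Let $\mathcal F$ be a family of subsets of a finite set with $d(\mathcal F)\le d$, let $f\in\mathcal F$, and let $0<\varepsilon,\delta\le 1/2$. Draw at least $C(d\log\varepsilon^{-1}+\log\delta^{-1})/\varepsilon$ independent points from any distribution. With probability at least $1-\delta$, every member of $\mathcal F$ that agrees with $f$ on these points has error at most $\varepsilon$.*

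An *empirical risk minimization (ERM) oracle* for $\mathcal F$ takes a list of labeled points and returns a member of $\mathcal F$ that makes the fewest mistakes on it. The next lemma combines the bound of Sauer (1972) and Shelah (1972) with the listing procedure of CPZ. We include its proof for completeness.

**Lemma 3.** *If $\mathcal F$ is a family on $n$ points and $d(\mathcal F)\le d$, then*

$$|\mathcal F|\le\sum_{j\le d}\binom nj\le(n+1)^d.$$

*Moreover, $2n|\mathcal F|$ ERM calls suffice to list $\mathcal F$.*

### 2.2 Propagation in Networks

Let $G=(V,E)$ be a directed network with $n\ge2$ nodes, and let $G[S]$ be the sub-network induced by $S\subseteq V$. For $B\subseteq V$, write $R_S(B)$ for the set of nodes reachable in $G[S]$ from $B\cap S$. Paths of length zero are allowed.

**Definition 4** (Width)**.** The width $\rho(G)$ is the largest size of a set of nodes in which no node can reach another.

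## 3 Learning under Symptomatic Spread

**The propagation model.** A map $x:V\to\mathcal X$ assigns features to nodes. A generator class $\mathcal H_g$ and a susceptibility class $\mathcal H_s$ on $\mathcal X$ have VC dimensions $d_g$ and $d_s$. They induce the families of node sets

$$\mathcal F_g=\{x^{-1}(f):f\in\mathcal H_g\},\qquad \mathcal F_s=\{x^{-1}(f):f\in\mathcal H_s\}.$$

Nodes in a shattered set have distinct features, so passing to these families cannot increase the VC dimension. By Lemma 3,

$$N_g:=|\mathcal F_g|\le(n+1)^{d_g},\qquad N_s:=|\mathcal F_s|\le(n+1)^{d_s}.\tag{1}$$

Only susceptible nodes adopt or transmit the influence. The class of adoption patterns is therefore

$$\mathcal H_a=\{R_S(B):S\in\mathcal F_s,\ B\in\mathcal F_g\}.$$

**The learning problem.** The learner knows $G$, $x$, and the parameters in the sample bound. It has ERM oracles for $\mathcal H_g$ and $\mathcal H_s$, and hence for $\mathcal F_g$ and $\mathcal F_s$. It receives $m$ independent nodes from an unknown distribution, labeled by an unknown member of $\mathcal H_a$. With probability at least $1-\delta$, it must output a subset of $V$ with error at most $\varepsilon$. The output need not belong to $\mathcal H_a$.

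**Definition 5** (Maximum Width)**.** The maximum width is $\rho=\max_{S\in\mathcal F_s}\rho(G[S])$.

We can now state the main result, which corresponds to Theorem 7 of CPZ.

**Theorem 6.** *Under symptomatic spread,*

$$d(\mathcal H_a)\le\min\big\{\rho+5d_s\log(n+1),\ (d_s+d_g)\log(n+1)\big\}.$$

*In particular, $d(\mathcal H_a)=O(d_s\log n+\min(\rho,d_g\log n))$. There is a learner using*

$$m=O\left(\frac{(d_s\log n+\min(\rho,d_g\log n))\log\varepsilon^{-1}+\log\delta^{-1}}{\varepsilon}\right)$$

*samples. Its running time is $N_s\cdot\mathrm{poly}(n,m)$ if $\rho\le d_g\log n$, and $N_sN_g\cdot\mathrm{poly}(n,m)$ otherwise.*

For constant $d_s$, the running time is thus polynomial if $\rho\le d_g\log n$, if $d_g$ is constant, or if $\mathcal F_g$ is listed in the input.

Complete proofs appear in the appendices. The second dimension bound holds because there are at most $N_sN_g$ patterns. For the first, we show that one susceptible set accounts for only an exponentially small share of the labelings of a large set. Shattering that set then requires many susceptible sets.

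**Lemma 7** (Pairing)**.** *Let $A,S\subseteq V$, and suppose $G[S]$ has width at most $\rho$, where $\rho\ge1$ is an integer. The sets $R_S(B)\cap A$, for $B\subseteq V$, make up at most a fraction $(3/4)^{(|A|-\rho)/2}$ of the subsets of $A$.*

We next explain why the running time cannot always be polynomial. The CPZ algorithm makes one call to the generator oracle per susceptible set. That call requires the sources of the set reachable from the positive samples to be generators (steps 2(c) and 2(d) in their Appendix B). However, the true generators may lie further upstream. Take a single edge $u\to v$ with both nodes susceptible, let $\mathcal F_g=\{\{u\}\}$, and sample only $v$. The algorithm asks for a generator set containing $v$, finds none, and returns nothing.

The next theorem shows that no other use of the oracle repairs the claim.

**Theorem 8.** *For every sufficiently large integer $q$, there is a family of instances on one undirected network, all with the same parameters*

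$$n=q^8,\qquad d_s=0,\qquad\rho=q^4,\qquad d_g=O(q^3\log q),$$

*and each with an exact ERM oracle, such that the following holds. Any learner using at most $q^4/2$ samples and at most $q^q/4$ oracle calls has, on some instance, error at least $1/4$ with probability at least $1/4$.*

For $\varepsilon=\delta=1/5$, the unrestricted claim would give a learner for these instances with $O(q^3\log^2q)$ samples and $q^{O(1)}$ oracle calls. Theorem 8 rules this out.

## 4 Learning under Asymptomatic Spread

**The propagation model.** Now every exposed node transmits the influence, but only susceptible nodes adopt it. Thus

$$\mathcal H_a=\{R_V(B)\cap S:S\in\mathcal F_s,\ B\in\mathcal F_g\}.$$

**The learning problem.** The task is as in Section 3, with this class of patterns and with $\rho=\rho(G)$. Applying Lemma 7 to the whole network gives Theorem 12 of CPZ, including its running time.

**Theorem 9.** *Under asymptomatic spread, $d(\mathcal H_a)=O(d_s+\min(\rho,d_g\log n))$. There is a learner using*

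$$O\left(\frac{(d_s+\min(\rho,d_g\log n))\log\varepsilon^{-1}+\log\delta^{-1}}{\varepsilon}\right)$$

*samples, whose running time is polynomial for constant $d_s$ and $d_g$.*

## 5 Conclusion

In both models, the dependence on width comes from one fact: a large set of nodes contains many disjoint pairs, each with a forbidden labeling. The computational picture is less complete. For constant $d_s$, the best sample complexity achievable with polynomially many ERM calls can exceed the VC dimension by a polynomial factor. It would be interesting to determine it in terms of $\rho$, $d_g$, and $n$.

## A Omitted Proofs from Section 2

*Proof of Lemma 3.* Let $L_i$ be the family of traces on the first $i$ points. Each member of $L_{i-1}$ has one or two extensions in $L_i$, and two ERM calls determine which. Since $|L_i|\le|\mathcal F|$, this lists $L_n=\mathcal F$ with at most $2n|\mathcal F|$ calls.

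If $n=0$ or $d=0$, then $|\mathcal F|\le1$. Otherwise, let $L'$ consist of the members of $L_{n-1}$ with two extensions, so that $|\mathcal F|=|L_{n-1}|+|L'|$. A set shattered by $L'$, together with the last point, is shattered by $\mathcal F$. Hence $d(L')\le d-1$, and the first inequality follows by induction on $n$ and Pascal's rule. For the second, write each set of size at most $d$ as a sequence of $d$ symbols, each a point or a blank. □

## B Omitted Proofs from Section 3

### B.1 The Main Theorem

*Proof of Lemma 7.* Any $\rho+1$ nodes include distinct $u,v$ such that no set $R_S(B)$ contains $u$ without $v$. Indeed, if one of the nodes lies outside $S$, take it as $u$ and any other as $v$. Otherwise, by the definition of width, some $u$ among them reaches another $v$ in $G[S]$.

Remove such pairs from $A$ until at most $\rho$ nodes remain. This produces at least $(|A|-\rho)/2$ disjoint pairs, each with one of its four labelings forbidden. A uniformly random subset of $A$ avoids all the forbidden labelings with probability at most $(3/4)^{(|A|-\rho)/2}$. □

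*Proof of Theorem 6.* If $\rho=0$, the only pattern is the empty set, so assume $\rho\ge1$. Let

$$\mathcal C=\{R_S(B):S\in\mathcal F_s,\ B\subseteq V\}\supseteq\mathcal H_a.$$

If $\mathcal C$ shatters $A$, then summing Lemma 7 over $S\in\mathcal F_s$ gives $1\le N_s(3/4)^{(|A|-\rho)/2}$. Since $2/\log(4/3)<5$, we obtain

$$d(\mathcal H_a)\le d(\mathcal C)\le\rho+5\log N_s.$$

Also, $d(\mathcal H_a)\le\log|\mathcal H_a|\le\log(N_sN_g)$. Both dimension bounds now follow from (1).

The learner lists $\mathcal F_s$ using Lemma 3, and outputs any of the following candidates that agrees with the sample.

- If $\rho\le d_g\log n$, the candidates are the sets $R_S(P)$ for $S\in\mathcal F_s$, where $P$ is the set of positive samples. If the target is $R_{S^*}(B^*)$, then $P\subseteq R_{S^*}(P)\subseteq R_{S^*}(B^*)$, so some candidate agrees with the sample. Apply Theorem 2 to $\mathcal C$.
- Otherwise, the learner also lists $\mathcal F_g$, and the candidates are all members of $\mathcal H_a$. Apply Theorem 2 to $\mathcal H_a$.

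There are at most $N_s$ and $N_sN_g$ candidates, respectively, and each is computed by one graph search. □

### B.2 The Oracle Lower Bound

*Proof of Theorem 8.* **The network.** Take $q^2$ blocks, each a grid of nodes with $q^2$ rows and $q^4$ columns. Make each row of each block a clique, and add no other edges. All nodes have distinct features and are always susceptible. Then $n=q^8$, $d_s=0$, and $\rho=q^4$. Samples are uniform on $V$.

**The generator class.** Within a block, a *tile* is a possibly empty set $I\times J$ with at most $q$ rows and at most $q$ columns. A *strip* is a set $T\times\{c\}$, where $T$ is any set of rows and $c$ is a column. A *decoy* is a union of strips in at most $q$ blocks, one per block, and one tile in each remaining block.

Each block has at most $n^{2q}$ tiles, and the whole network has fewer than $n2^{q^2}$ strips. The number $M$ of decoys therefore satisfies

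$$M\le n^{2q^3}\big(n2^{q^2}\big)^q,\qquad\text{so}\qquad D:=\lceil\log(M+2)\rceil=O(q^3\log q).$$

Let $\mathcal K$ consist of the decoys and all subsets of one fixed set of $D$ nodes.

For each block $j$, choose a set of rows $T_j$ and a column $c_j$, all uniformly and independently. Let the true generator set $g$ be the union of the strips $T_j\times\{c_j\}$, and let $\mathcal F_g=\mathcal K\cup\{g\}$. This class shatters $D$ nodes and has fewer than $2^{D+1}$ members. Thus $d_g=D$ for every $g$. A node of block $j$ adopts exactly when its row lies in $T_j$, so the labels do not depend on the columns $c_j$.

**The oracle.** An ERM query asks for a set $h$ maximizing $w(h)=\sum_{v\in h}w(v)$. Here $w(v)$ is the number of positive occurrences of $v$ in the query minus the number of negative ones. Say that the query *exposes* $g$ if $w(g)>\max_{h\in\mathcal K}w(h)$. The oracle returns $g$ in that case. Otherwise it returns the first maximizer in a fixed ordering of $\mathcal K$.

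We claim that, for fixed $w$ and fixed sets $T_j$, the query exposes $g$ with probability at most $q^{-q}$ over the columns $c_j$.

Call a column $c$ of block $j$ *heavy* if $T_j\times\{c\}$ weighs more than every tile of that block. Suppose $J$ were a set of $q$ heavy columns. Then $T_j\times J$ would be a disjoint union of $q$ strips, each heavier than every tile. It is also a disjoint union of $q$ tiles, obtained by splitting $T_j$ into $q$ possibly empty parts of size at most $q$. This is a contradiction.

Each $c_j$ is therefore heavy with probability at most $q^{-3}$, independently. The probability that at least $q$ of them are heavy is at most

$$\binom{q^2}{q}q^{-3q}\le q^{-q}.$$

If fewer are heavy, keep the strips of $g$ in heavy columns, and replace every other strip by a heaviest tile of its block. The result is a decoy of weight at least $w(g)$. This proves the claim.

**The learner.** Simulate the learner on the same samples and random bits, but with the oracle for $\mathcal K$ alone. If the simulation exceeds the budgets or fails to halt, define its output to be empty. The simulated run is independent of the columns $c_j$. By the claim and a union bound, with probability at least $3/4$ none of its queries exposes $g$. In that event the real and simulated runs coincide.

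Now condition on the labeled samples and the random bits, which fixes the simulated output. At least half of the $q^4$ cliques contain no sample, and their labels remain independent fair bits. Flipping all these labels exchanges correct and incorrect predictions on those cliques. So the simulated output has error at least $1/4$ with probability at least $1/2$.

The real output therefore has error at least $1/4$ with probability at least $1/2-1/4=1/4$. By averaging, the same holds for some fixed $g$. □

## C Omitted Proofs from Section 4

*Proof of Theorem 9.* Suppose $\mathcal H_a$ shatters a set $A$ of size $D$. By Lemma 3, the number of traces of $\mathcal F_s$ on $A$ is at most

$$\sum_{j\le d_s}\binom Dj\le\sum_{j=0}^D\binom Dj10^{d_s-j}=10^{d_s}(1.1)^D.$$

The sets $R_V(B)$ with $B\in\mathcal F_g$ have at most $N_g$ traces on $A$. By Lemma 7 with $S=V$, they also have at most $2^D(3/4)^{(D-\rho)/2}$ traces. Every subset of $A$ is the intersection of such a trace with a trace of $\mathcal F_s$, so

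$$2^D\le10^{d_s}(1.1)^D\min\big\{N_g,\ 2^D(3/4)^{(D-\rho)/2}\big\}.$$

Since $1.1<\sqrt{4/3}<2$, taking logarithms gives both $D=O(d_s+\log N_g)$ and $D=O(d_s+\rho)$. The dimension bound follows from (1).

The learner lists $\mathcal F_s$ and $\mathcal F_g$, and outputs any pattern $R_V(B)\cap S$ that agrees with the sample. Theorem 2 gives the sample bound. The running time is $N_sN_g\cdot\mathrm{poly}(n,m)$, which is polynomial for constant $d_s$ and $d_g$. □
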